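# An $N^{-1/6}$ Law for the Dual Regularization of Price Distributions in Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual regularization aims at making the marginal prices of a stochastic energy model less dependent on the scenario sample. Its success can be measured by the Wasserstein distance between price histograms computed from two samples. We determine which small regularization parameter $\beta$ makes this distance smallest. The setting is a two-stage linear program with complete recourse, in which $d\geq3$ equations with smoothly distributed right-hand sides are penalized and some nondegeneracy conditions hold. For two large independent samples of size $N$, we find the exact order of the distance between the joint histograms of the $d$ prices. In root mean square it is $N^{-1/4}$ as $\beta\to0$ and $N^{-1/d}$ for fixed small $\beta$. The best choice is $\beta\asymp N^{-1/6}$, which gives $N^{-5/12}$ whatever the value of $d$. Under strict complementarity we also obtain the limit law at this scale and the optimal constant. They combine the energy of a resistor network, whose nodes are the unregularized prices, with the constants of random matching in dimensions three and four.

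## 1 Introduction

In hydro-dominated power systems, price signals are Lagrange multipliers of a stochastic program built on sampled inflows. Two managers who run the same model on different samples obtain different price distributions. To reduce the disagreement, Erbs, Lage, Sagastizábal and Solodov [6], building on [13], subtract $\frac\beta2|\pi|^2$ from the objective of the dual recourse problem. They report that histograms from different samples become closer in Wasserstein distance, and they select $\beta$ by bounding the resulting violation of the constraints.

This suggests that agreement improves as $\beta$ grows, and that only feasibility limits the parameter. We ask whether this is so. *If agreement between the two managers were the only goal, which small $\beta$ should they use?*

Let $D(N,\beta)$ be the expected squared 2-Wasserstein distance between the two histograms of the price vector in $\mathbb R^d$. Each manager solves a two-stage problem with $N$ scenarios of their own. Assume complete recourse, a smooth density for the $d\ge3$ penalized right-hand sides, and the nondegeneracy conditions of Section 2.2. Theorem 3.5 shows that, uniformly for small $\beta$ and large $N$,

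$$
D(N,\beta)\asymp\Phi(N,\beta):=\frac1{\sqrt N+\beta N}+\sum_{k=3}^d\beta^{k-2}N^{-2/k}.\tag{1}
$$

Agreement therefore improves at first and then deteriorates. The turning point is $\beta\asymp N^{-1/6}$ in every dimension $d\geq 3$. When $d\geq5$, a fixed small $\beta$ is asymptotically worse than no regularization. If strict complementarity also holds, Theorem 4.3 gives

$$
N^{5/6}D(N,\lambda N^{-1/6})\longrightarrow \frac{A_1}\lambda+A_3\lambda+A_4\lambda^2 ,
$$

with coefficients given by (10). This identifies the best parameter up to a factor $1+o(1)$.

**Related works and contributions.** The theory in [13, 6] concerns the limit $\beta\to0$ for a fixed sample, together with a variance bound in a scalar example. The comparison of histograms in [6] is numerical and involves one scalar price at a time. Limit laws for solutions of sampled programs are classical [11], but they do not describe the histogram of the scenario multipliers.

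For a fixed law, much is known about empirical measures in the 2-Wasserstein distance. The rate is $N^{-1/4}$ on a finite set [16], and on the line connectedness of the support is decisive [4]. General bounds are given in [8], and Weed and Bach [18] showed that different rates can appear at different scales. Limiting constants for random matching are studied in [3, 9], and their dependence on boundary conditions in [10, 19].

Those results do not give (1). Here the law varies with $N$ and charges cells of all dimensions, with masses of different orders. Moreover, the prices are dependent, because they share a first-stage decision. Our contributions are the two-sided estimate (1) and the limit theorem at the optimal scale. We are not aware of an earlier result on either.

We borrow Peyre's comparison with the $\dot H^{-1}$ norm [15], the smoothing argument of [1, 5], and the boundary transport cost of [3, 7]. The graph Laplacian used below is familiar from semi-discrete transport [12].

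**Organization of the paper.** Section 2 presents the model and the assumptions. Section 3 starts with an example, proves (1), and derives consequences for accuracy and for scalar histograms. Section 4 studies the critical scale and returns to the example.

## 2 Formulation of the pricing problem

### 2.1 Two-stage model and price histograms

Let the polyhedron $Y$ collect the second-stage bounds and all constraints that are not penalized. For $z\in\mathbb R^d$ and $\beta>0$, the recourse function and its regularization are

$$
Q(z):=\min\{\langle q_2,y\rangle: y\in Y,\ Wy=z\},\qquad 
Q^\beta(z):=\min_{y\in Y}\Big\{\langle q_2,y\rangle+\frac1{2\beta}|z-Wy|^2\Big\}.
$$

The regularized price is

$$
\pi^\beta(z):=\nabla Q^\beta(z)=\arg\max_\pi\Big\{\langle\pi,z\rangle-Q^*(\pi)-\frac\beta2|\pi|^2\Big\}.
$$

The first-stage decision $x\in X$ acts on the second stage through $u=Tx$. Put $\varphi(u):=\min\{\langle q_1,x\rangle:x\in X,\ Tx=u\}$. Given independent copies $\xi_1,\dots,\xi_N$ of a random right-hand side $\xi$, a manager computes

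$$
u_N\in\arg\min_u\Big\{\varphi(u)+\frac1N\sum_{i=1}^NQ^\beta(\xi_i-u)\Big\},\qquad 
\mu_N:=\frac1N\sum_{i=1}^N\delta_{\pi^\beta(\xi_i-u_N)} .
$$

The dual problem is strongly concave, so the histogram $\mu_N$ does not depend on the choice of $u_N$. Primes refer to a second manager with an independent sample, and

$$
D(N,\beta):=\mathbb E\,\mathbf W_2^2(\mu_N,\mu_N').
$$

Here $\mathbf W_2^2(\alpha,\alpha')$ is the least value of $\int|x-y|^2d\Gamma$ over couplings $\Gamma$ of two measures of equal mass. Taking $X$ to be a singleton covers simulations with a frozen first stage.

### 2.2 Price cells and assumptions

We assume the following throughout.

**(A1)** $X$ is a nonempty polytope and $Q$ is finite on $\mathbb R^d$.

**(A2)** $\xi$ has a $C^1$ density $\rho$ with $\rho(z)+|\nabla\rho(z)|\le C(1+|z|)^{-d-1}$, and $\{\rho>0\}$ is connected.

Call the sets $F=\partial Q(z)$ *cells*. They form a polyhedral subdivision of the polytope $\operatorname{dom}Q^*$. If $\dim F=k$, then $G_F:=\{z:F\subset\partial Q(z)\}$ is a polyhedron of dimension $d-k$ orthogonal to $F$, and $\partial Q^*=G_F$ on the relative interior $\operatorname{ri}F$.

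Since $\pi=\pi^\beta(z)$ means $z\in\beta\pi+\partial Q^*(\pi)$, the map $\pi^\beta$ takes values in $\operatorname{ri}F$ exactly on $\beta\operatorname{ri}F+G_F$. It is affine there, with linear part $P_F/\beta$, where $P_F$ is the orthogonal projector on the directions of $F$. Consequently, the law of $\pi^\beta(\xi-u)$ is

$$
\mu_u(d\pi)=\sum_F\beta^{k}\,w_F(u+\beta\pi)\,\mathcal H^k|_{F}(d\pi),\qquad 
w_F(s):=\int_{G_F}\rho(s+g)\,d\mathcal H^{d-k}(g),\tag{2}
$$

where $k=\dim F$ and $\mathcal H^k$ is Hausdorff measure. By (A2), each $w_F$ is bounded and $C^1$, with bounded gradient.

Let $u^0$ minimize $\varphi(u)+\mathbb EQ(\xi-u)$, and abbreviate $w_F:=w_F(u^0)$. A cell is *active* if $w_F>0$, that is, if $\rho$ does not vanish identically on $u^0+G_F$. Faces of active cells are active.

**(A3)** If $F$ is not active, then $u^0+G_F$ is at a positive distance from the support of $\rho$.

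**(A4)** $d\ge3$, some $d$-dimensional cell is active, and at least $d+2$ vertices are active.

For a nondegenerate Gaussian law all cells are active. For independent lognormal inflows, (A3) says that no set $u^0+G_F$ touches the boundary of the positive orthant without entering its interior. The count of vertices in (A4) prevents the first-stage decision from absorbing all the sampling error.

For small $\beta$ and $u$ near $u^0$, only active cells carry mass in (2), and their factors $w_F(u+\beta\pi)$ are bounded away from zero. From now on, cells are active unless stated otherwise. Let $V$ be the set of vertices. The true unregularized price law is $\mu^0:=\sum_{v\in V}w_v\delta_v$.

The vertices and edges form a graph, the *skeleton*. It is connected. Indeed, $\{\rho>0\}$ remains connected after removing the sets $u^0+G_F$ of codimension at least two, and each passage between two regions $u^0+G_v$ within what remains exhibits an active edge. Define the Laplacian

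$$
(Lf)(v):=\sum_{e=[v,v']}\frac{w_e}{|e|}\big(f(v)-f(v')\big),\qquad f\in\mathbb R^V,
$$

and let $L^+$ be its pseudo-inverse. We write $\ell_h(\pi):=\langle h,\pi\rangle$. The constants $c,C>0$ and $\beta_0\in(0,1]$ depend on the problem, including $d$, but not on $N$ or $\beta$. We always take $0<\beta\le\beta_0$.

## 3 Dependence of price histograms on the sample

### 3.1 An example with separate zones

Take $d\geq 3$ copies of the analytical example of [6]:

$$
Q(z)=\|z\|_1,\qquad X=[0,1]^d,\qquad T=I,\qquad q_1>0,\qquad \xi\sim\mathcal N(0,I).
$$

Then $u^0=0$, the cells are the faces of $[-1,1]^d$, and $\pi^\beta(z)$ is the projection of $z/\beta$ on this cube. Assumptions (A1)–(A4) hold.

The example suggests (1), by the following informal count. The vertex frequencies of two samples differ by about $N^{-1/2}$. Without regularization, this mass must jump between vertices, at cost $N^{-1/2}$. With regularization, the edges carry a density of order $\beta$. It then suffices to shift their mass by $1/(\beta\sqrt N)$, at cost $1/(\beta N)$.

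However, each $k$-dimensional face also receives about $N\beta^k$ prices. For $k\ge3$, matching them with those of the other manager costs $\beta^k(N\beta^k)^{-2/k}$. The rest of this section proves that these effects determine the order of $D$.

### 3.2 Effect of the first-stage decision

Let $P$ and $P_N$ be the true and empirical laws of $\xi$. Consider the functions $\xi\mapsto f(\pi^\beta(\xi-u))$, with $u$ and $\beta$ arbitrary. Here $f$ is a coordinate, the indicator of a vertex, or the indicator of an interval in the relative interior of an edge.

These functions are uniformly bounded, and their subgraphs are Boolean combinations of a bounded number of half-spaces. They thus form a VC class. If $S_N$ is the supremum of $|P_N-P|$ over the class, then [17, Theorems 2.6.7 and 2.14.1] give

$$
\|S_N\|_{L^4}\le CN^{-1/2}.\tag{3}
$$

The class is also Donsker. By [17, Theorem 2.10.6], so is the class obtained from any fixed $f\in C^1$.

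Let $u^\beta$ minimize $\varphi(u)+\mathbb EQ^\beta(\xi-u)$, and put

$$
\mu:=\mu_{u^\beta},\qquad \nu_N:=\frac1N\sum_i\delta_{\pi^\beta(\xi_i-u^\beta)} .
$$

Unlike $\mu_N$, the measure $\nu_N$ is the empirical measure of independent draws from $\mu$.

**Lemma 3.1.** *The minimizers $u^0$ and $u^\beta$ are unique, and $|u^\beta-u^0|\le C\beta$. Moreover,*

*(a)* $|u_N-u^\beta|\le CS_N$;

*(b)* $\mathbf W_2^2(\mu_N,\nu_N)\le CS_N^2/\beta$;

*(c)* $\|\mu-\mu^0\|_{TV}\le C\beta$ *and* $\|\mu_N-\mu^0\|_{TV}\le C(\beta+S_N)$.

*Proof.* Let $m(u):=P\pi^\beta(\cdot-u)$ and $m_N(u):=P_N\pi^\beta(\cdot-u)$. The edges of a $d$-dimensional cell span $\mathbb R^d$. Hence, on a fixed ball around $u^0$,

$$
-\nabla m(u)=\beta^{-1}\sum_F\mu_u(\operatorname{ri}F)P_F\succeq c\sum_{\text{edges }e}P_e\succeq cI .
$$

Thus $\mathbb EQ^\beta(\xi-\cdot)$ is strongly convex on this ball, uniformly in $\beta$. Since $|Q-Q^\beta|\le C\beta$, the same holds for $\mathbb EQ(\xi-\cdot)$. This gives uniqueness and $u^\beta\to u^0$. Because $-m$ is monotone and $\operatorname{dom}\varphi$ is bounded, it also gives

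$$
c|u-u^\beta|^2\le\langle m(u^\beta)-m(u),\,u-u^\beta\rangle\qquad\text{for all }u\in\operatorname{dom}\varphi.\tag{4}
$$

The optimality conditions are $m(u^\beta)\in\partial\varphi(u^\beta)$ and $m_N(u_N)\in\partial\varphi(u_N)$. With $\Delta:=u_N-u^\beta$, they imply

$$
\langle m_N(u_N)-m(u^\beta),\Delta\rangle\ge0.\tag{5}
$$

Adding (4) and (5) yields $c|\Delta|^2\le\langle m_N(u_N)-m(u_N),\Delta\rangle$, which proves (a). The same argument applies to $m^0:=\sum_vw_vv\in\partial\varphi(u^0)$. Since $|m(u^0)-m^0|\le C\beta$ by (2), it gives $|u^\beta-u^0|\le C\beta$.

The gradient $\pi^\beta$ is $\beta$-cocoercive. Together with (5), this gives

$$
\beta P_N\big|\pi^\beta(\cdot-u_N)-\pi^\beta(\cdot-u^\beta)\big|^2
\le\langle m_N(u^\beta)-m_N(u_N),\Delta\rangle
\le\langle m_N(u^\beta)-m(u^\beta),\Delta\rangle\le CS_N^2 ,
$$

which proves (b). Finally, $\mu(\{v\})=w_v(u^\beta+\beta v)$ and $|\mu_N(\{v\})-w_v(u_N+\beta v)|\le S_N$. Since $\mu^0$ is carried by $V$, (c) follows. □

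Define vectors in $\mathbb R^V$, with zero sum, by

$$
Z_N(v):=\sqrt N(P_N-P)(u^0+G_v),\qquad \zeta_N:=Z_N-L\ell_{h_N},\qquad\text{where } h_N:=\sqrt N(u_N-u^\beta).
$$

Their fourth moments are bounded. Also, $Z_N$ converges in law to a centered Gaussian vector $Z$ with covariances $w_v1_{v=v'}-w_vw_{v'}$. This law is nondegenerate on the vectors with zero sum.

**Lemma 3.2.** *Let $N\to\infty$ and $\beta\to0$, at any relative speed. Then*

$$
\sqrt N\int f\,d(\mu_N-\mu)=\sum_{v\in V}f(v)\zeta_N(v)+o_P(1).
$$

*This holds for each $f\in C^1(\mathbb R^d)$, and uniformly over indicators of vertices and of intervals in the relative interior of an edge.*

*Proof.* The function $f(\pi^\beta(\cdot-u))$ differs from $\sum_vf(v)1_{u^0+G_v}$ on a set of probability $O(\beta+|u-u^0|)$. Asymptotic equicontinuity of Donsker classes therefore gives

$$
\sqrt N\int f\,d(\mu_N-\mu_{u_N})=\langle f,Z_N\rangle+o_P(1).
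$$

By (2), the gradient of $u\mapsto\int f\,d\mu_u$ near $u^0$ is $\sum_vf(v)\nabla w_v(u+\beta v)+O(\beta)$. For $e=[v,v']$, the outer normal of $G_v$ on its facet $G_e$ is $(v'-v)/|e|$. The divergence theorem then gives $\langle\nabla w_v(u^0),h\rangle=-(L\ell_h)(v)$. Expanding between $u^\beta$ and $u_N$ completes the proof. □

### 3.3 Transport estimates

We use repeatedly that $\mathbf W_2^2$ is subadditive with respect to sums and mixtures of pairs of measures. For a positive measure $\omega$ and a signed measure $\sigma$, let

$$
\|\sigma\|_{-1,\omega}:=\sup\Big\{\int f\,d\sigma: f\in C^1,\ \int|\nabla f|^2d\omega\le1\Big\}.
$$

For measures of equal mass, [15, Theorem 1 and its proof] gives

$$
\mathbf W_2(\alpha,\alpha')\le2\|\alpha-\alpha'\|_{-1,\omega}\quad\text{if }\alpha\ge\omega,\tag{6}
$$

and the factor 2 can be dropped if also $\alpha'\ge\omega$. In the other direction, Taylor's formula along an optimal coupling gives, for smooth $f$ with compact support,

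$$
\Big|\int f\,d(\alpha-\alpha')\Big|\le\Big(\int|\nabla f|^2d\alpha\Big)^{1/2}\mathbf W_2(\alpha,\alpha')+\|\nabla^2f\|_\infty\mathbf W_2^2(\alpha,\alpha').\tag{7}
$$

The next lemma is a version of the estimate in [1, 5].

**Lemma 3.3.** *Let $\alpha$ be a probability on a polytope of dimension $k\ge1$, with density at least $c$. Its empirical measure $\alpha_n$ satisfies*

$$
\big\|n\mathbf W_2^2(\alpha_n,\alpha)\big\|_{L^2}\le C\big(\log(1+n)+n^{1-2/k}\big).
$$

*Proof.* A bi-Lipschitz map to a cube, followed by symmetrization under reflections, reduces the problem to a flat torus. Heat smoothing for time $t$ moves any probability by at most $C\sqrt t$. By (6), the distance between the smoothed measures is at most $C$ times their distance in the unweighted $\dot H^{-1}$ norm.

Their difference is an average of $n$ independent centered vectors in this Hilbert space. Each has squared norm at most $K_t:=C\sum_{j\in\mathbb Z^k\setminus\{0\}}e^{-ct|j|^2}|j|^{-2}$. The fourth moment of the average is thus at most $CK_t^2/n^2$. For $t=n^{-2/k}$ we have $nt+K_t\le C(\log(1+n)+n^{1-2/k})$. □

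From now on, $\omega:=\sum_{\dim F\ge1}\beta^{\dim F}\mathcal H^{\dim F}|_F$, so that $\mu\ge c\,\omega$. Fix a vertex $v_0$.

**Lemma 3.4.** *(a) If $\alpha$ is a probability with density at most $C$ on a $k$-dimensional cell $F$, then*

$$
\|\alpha-\delta_{v_0}\|_{-1,\omega}\le C\beta^{-\max(k,1)/2}.
$$

*Only the part of $\omega$ on the faces of $F$ and on the edges is needed.*

*(b) If $\sigma$ is a signed measure on an edge $e$ and $|\sigma(I)|\le s$ for all intervals $I$, then $\|\sigma-\sigma(e)\delta_{v_0}\|_{-1,\omega}\le Cs\beta^{-1/2}$.*

*Proof.* For $k\geq1$, apply the Poincaré and trace inequalities on $F$. They show that $\int f\,d\alpha$, the mean of $f$ on $F$, and its mean on a facet differ by at most $C\|\nabla f\|_{L^2(F)}\le C\beta^{-k/2}\|\nabla f\|_{L^2(\omega)}$. Descend through the faces of $F$ to a vertex, and then follow edges to $v_0$. This proves (a). For (b), integrate by parts on $e$ and apply (a) to an endpoint. □

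### 3.4 The order of the disagreement

**Theorem 3.5.** *Under (A1)–(A4), there are $c,C,\beta_0,N_0>0$ such that, for $0<\beta\le\beta_0$ and $N\ge N_0$,*

$$
c\,\Phi(N,\beta)\le D(N,\beta)\le C\,\Phi(N,\beta),\qquad 
\big\|\mathbf W_2^2(\mu_N,\mu)\big\|_{L^2}\le C\,\Phi(N,\beta).
$$

*In particular, $\inf_{0<\beta\le\beta_0}D(N,\beta)\asymp N^{-5/6}$, and this order is attained exactly when $\beta\asymp N^{-1/6}$.*

*Proof.* For $\beta=\lambda N^{-1/6}$,

$$
N^{5/6}\Phi(N,\beta)=\frac1{\lambda+N^{-1/3}}+\sum_{k=3}^d\lambda^{k-2}N^{-(k-3)(k-4)/(6k)}.\tag{8}
$$

This shows that $\Phi\ge cN^{-5/6}$, and that the last assertion follows from the others.

*Upper bound.* It suffices to prove the $L^2$ estimate. For $\beta\le N^{-1/2}$, it follows from Lemma 3.1(c) and (3), because all prices lie in a bounded set. Let $\beta>N^{-1/2}$. By Lemma 3.1(b), we may replace $\mu_N$ by $\nu_N$.

In both $\nu_N$ and $\mu$, move to $v_0$ the mass in the relative interiors of cells with $N\beta^{\dim F}<1$. The number of sample points concerned is binomial with bounded mean, so this costs at most $C/N$ in $L^2$. Keep the same notation for the resulting measures.

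For a remaining cell $F$ of dimension $k$, let $p_F$ and $\hat p_F$ be the masses that $\mu$ and $\nu_N$ give to $\operatorname{ri}F$. Let $\alpha_F$ be the conditional law of $\mu$ there, and put $\tilde\mu:=\sum_F\hat p_F\alpha_F$. Conditionally on the counts, Lemma 3.3 applies in each cell. Hence

$$
\big\|\mathbf W_2^2(\nu_N,\tilde\mu)\big\|_{L^2}\le\frac CN\Big(\log N+\sum_{k=3}^d(N\beta^k)^{1-2/k}\Big)\le C\Phi .
$$

Since $Np_F\ge c$, we have $\|\hat p_F-p_F\|_{L^4}\le C(\beta^k/N)^{1/2}$. Also $\tilde\mu-\mu=\sum_F(\hat p_F-p_F)(\alpha_F-\delta_{v_0})$. Lemma 3.4(a) and (6) now give $\|\mathbf W_2^2(\tilde\mu,\mu)\|_{L^2}\le C/(\beta N)$.

*Lower bound from the vertices.* Since $|V|\ge d+2$, some nonconstant $f\in\mathbb R^V$ satisfies $\langle f,L\ell_h\rangle=0$ for all $h\in\mathbb R^d$. Extend it to a smooth function with compact support, constant near each vertex.

Along any sequence with $N\to\infty$ and $\beta\to0$, Lemma 3.2 shows that $\sqrt N\int f\,d(\mu_N-\mu_N')$ converges to the same nondegenerate normal law. By Lemma 3.1(c), $\int|\nabla f|^2d\mu_N\le C(\beta+S_N)$. Thus (7) implies that, eventually and with probability at least $1/2$,

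$$
cN^{-1/2}\le C(\beta+N^{-1/2})^{1/2}\,\mathbf W_2(\mu_N,\mu_N')+C\,\mathbf W_2^2(\mu_N,\mu_N').
$$

The constants do not depend on the sequence. Therefore, for suitable $\beta_0$ and $N_0$,

$$
D(N,\beta)\ge\frac c{\sqrt N+\beta N}.\tag{9}
$$

*Lower bound from the other cells.* Fix $3\le k\le d$ and a $k$-dimensional cell $F$. Set $r:=(N\beta^k)^{-1/k}$, so that $\beta^{k-2}N^{-2/k}=\beta^kr^2$. If $r$ exceeds a small constant, this term is at most $C/N$, and (9) covers it.

Otherwise, take a fixed ball that is centered in $\operatorname{ri}F$ and meets only cells containing $F$. It contains at least $cr^{-k}$ disjoint $d$-dimensional cubes of side $r$ with centers in $F$. Each has $\mu$-mass at most $C/N$, while the concentric cube of side $r/2$ has mass at least $c/N$.

With probability at least $c$, the measure $\nu_N$ has a point in the smaller cube and $\nu_N'$ has none in the larger one. Transporting that point costs at least $r^2/(16N)$. Summing over the cubes gives $\mathbb E\mathbf W_2^2(\nu_N,\nu_N')\ge c\beta^kr^2$.

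In this case $\beta>N^{-1/2}$. Lemma 3.1(b) and (9) then give $\mathbb E\mathbf W_2^2(\nu_N,\nu_N')\le C(D+1/(\beta N))\le CD$. This completes the proof. □

For fixed $N$ and $\beta\to0$, the prices converge to the minimal-norm multiplier of the sampled linear program [14, 13]. By bounded convergence, the histograms of these multipliers disagree by order $N^{-1/4}$ in root mean square. For fixed $\beta\le\beta_0$, the order is $N^{-1/d}$.

The next result separates agreement from accuracy. It also bounds the disagreement for scalar histograms, such as those examined in [6].

**Corollary 3.6.** *Under the conditions of Theorem 3.5,*

*(i)* $\mathbb E\mathbf W_2^2(\mu_N,\mu^0)\asymp\beta+N^{-1/2}$;

*(ii) for each fixed $h\in\mathbb R^d$, the expected squared distance between the two histograms of the scalar price $\langle h,\pi\rangle$ is at most $C/(\sqrt N+\beta N)$.*

*Proof.* The upper bound in (i) follows from Lemma 3.1(c). If $I$ is the middle third of an edge, then $\mu_N(I)\ge c\beta-CS_N$, and $I$ is at a positive distance from $V$. This proves the lower bound when $\beta\sqrt N$ exceeds a large constant. Otherwise, use (9) and $D\le4\,\mathbb E\mathbf W_2^2(\mu_N,\mu^0)$.

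For (ii), the case $\beta\le N^{-1/2}$ follows from (i). In the other case, replace $\mu_N$ by $\nu_N$ using Lemma 3.1(b). Since the skeleton is connected, the image of $\mu$ under $\ell_h$ is carried by an interval on which it dominates $c\beta$ times Lebesgue measure. By (6), its squared distance to the image of $\nu_N$ is at most $C/\beta$ times the squared $L^2$ distance between the distribution functions. The latter has expectation at most $C/N$. □

At the optimal scale, the two histograms are thus at distance $N^{-5/12}$ from each other and $N^{-1/12}$ from the true price law, in order of magnitude. The terms of (1) that grow with $\beta$ are absent from the scalar bound.

## 4 Asymptotic behavior at the critical scale

### 4.1 Matching with a free boundary

For a bounded open set $O$, let $\mathbf B_O(\alpha,\alpha')$ be the infimum of $\int|x-y|^2d\Gamma$ over measures $\Gamma$ on $\bar O\times\bar O$ whose marginals agree with $\alpha$ and $\alpha'$ on $O$. Mass may thus be created or removed on $\partial O$ [3, 7]. Inequality (7) holds with $\mathbf B_O$ in place of $\mathbf W_2^2$ when $f$ is supported in $O$.

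For disjoint open sets $O_j\subset O$, both $\mathbf B_O$ and $\mathbf W_2^2$ are at least $\sum_j\mathbf B_{O_j}$. To see this, cut each transport segment where it first leaves the set containing an endpoint, unless both endpoints lie in the same set.

Let $\mathcal P,\mathcal P'$ be independent Poisson processes of unit intensity on $\mathbb R^k$, viewed as counting measures. Put

$$
g_k(\Lambda):=\Lambda^{-k}\,\mathbb E\mathbf B_{(0,\Lambda)^k}(\mathcal P,\mathcal P'),\qquad 
\gamma_k:=\sup_{\Lambda>0}g_k(\Lambda)>0 .
$$

Superadditivity gives $g_k(\Lambda)\to\gamma_k$ as $\Lambda\to\infty$. Finiteness of the constants that we need is a by-product of Step 2 in the proof of Theorem 4.3. We write $|F|$ for the volume of a polytope in its own dimension.

**Lemma 4.1.** *Suppose $\gamma_k<\infty$. For independent Poisson processes of intensity $\theta\to\infty$ on a $k$-dimensional polytope $F$,*

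$$
\mathbb E\mathbf B_{\operatorname{ri}F}\le(\gamma_k|F|+o(1))\,\theta^{1-2/k}.
$$

*Proof.* Enclose $F$ in a cube $K$ and extend the processes. Fill all but volume $\eta$ of $K\setminus F$ with finitely many disjoint cubes. By superadditivity and scaling,

$$
\limsup\theta^{2/k-1}\,\mathbb E\mathbf B_{\operatorname{ri}F}\le\gamma_k|K|-\gamma_k(|K|-|F|-\eta).
$$

Let $\eta\to0$. □

In our problem the boundary of a cell is not free. However, it is heavier than the cell by a factor $1/\beta$, and the next lemma lets it absorb the excess mass.

**Lemma 4.2.** *Let $\Upsilon$ be the uniform probability on a polytope of dimension $j$, and let $\sigma$ be any positive measure of mass $a\le1/2$ on it. Then $\mathbf W_2^2(\Upsilon+\sigma,(1+a)\Upsilon)$ is at most $Ca^2\log(1/a)$ if $j=2$, and at most $Ca^{5/3}$ if $j=3$.*

*Proof.* By subadditivity under mixtures, it suffices to treat $\sigma=a\delta_x$. A uniform point can be written $x+t(y-x)$, where $y$ lies on the boundary and $t\in[0,1]$ is independent of $y$, with density $jt^{j-1}$.

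Replacing $t$ by $\tau:=((1+a)t^j-a)_+^{1/j}$ transports $(1+a)\Upsilon$ to $\Upsilon+a\delta_x$. Since $0\le t^j-\tau^j\le a$, we have $0\le t-\tau\le\min(t,at^{1-j})$. Integrating the square of this bound against $t^{j-1}dt$ gives the result. □

### 4.2 Limit law and optimal parameter

We add strict complementarity in the first stage. Recall that $m^0=\sum_vw_vv$ is the true mean price.

**(A5)** $m^0\in\operatorname{ri}\partial\varphi(u^0)$.

Let $\mathcal E:=(\partial\varphi(u^0)-m^0)^\perp$ be the space of directions in which the first stage can adjust. For $z\in\mathbb R^V$ with zero sum, define

$$
R(z):=\min_{h\in\mathcal E}\big\langle z-L\ell_h,\,L^+(z-L\ell_h)\big\rangle .
$$

This is the energy dissipated by the injections $z$ in the skeleton, with resistances $|e|/w_e$, after the best first-stage correction. Set

$$
A_1:=2\,\mathbb ER(Z),\qquad A_k:=\gamma_k\sum_{\dim F=k}|F|\,w_F^{1-2/k}\quad(k=3,4),\tag{10}
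$$

with $A_4=0$ if $d=3$. By (A4), $A_1>0$ and $A_3>0$.

**Theorem 4.3.** *Assume (A1)–(A5), and let $\beta N^{1/6}\to\lambda\in(0,\infty)$. Then*

$$
N^{5/6}\,\mathbf W_2^2(\mu_N,\mu_N')\longrightarrow\frac{2R(Z)}\lambda+A_3\lambda+A_4\lambda^2
$$

*in distribution, and the expectations converge.*

*Consequently, a sequence $\beta_N\in(0,\beta_0]$ satisfies $D(N,\beta_N)\sim\inf_{0<\beta\le\beta_0}D(N,\beta)$ if and only if $\beta_N\sim\lambda_*N^{-1/6}$. Here $\lambda_*$ is the positive root of*

$$
A_3\lambda^2+2A_4\lambda^3=A_1 .
$$

*Proof.* We have $N^{-1/2}\asymp\beta^3$ and $N^{-5/6}\asymp\beta^5$. Call a modification of a measure *negligible* if its cost in $\mathbf W_2^2$ is $o_P(\beta^5)$. Put

$$
J_N:=\langle\zeta_N-\zeta_N',\,L^+(\zeta_N-\zeta_N')\rangle .
$$

Since $\varphi$ is polyhedral, (A5) implies that the graph of $\partial\varphi$ near $(u^0,m^0)$ lies in $(u^0+\mathcal E)\times(m^0+\mathcal E^\perp)$. With probability tending to one, therefore, $h_N\in\mathcal E$ and $\int\ell_h\,d(\mu_N-\mu)=0$ for all $h\in\mathcal E$.

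Lemma 3.2 gives $\langle\ell_h,\zeta_N\rangle=o_P(1)$ for such $h$. Up to $o_P(1)$, these are the normal equations defining $R(Z_N)$. It follows that $J_N=R(Z_N-Z_N')+o_P(1)$, which converges in law to the almost surely positive variable $2R(Z)$. Since $J_N$ is bounded in $L^2$, also $\mathbb EJ_N\to A_1$.

**Step 1: removing the dependence away from the skeleton.** Let $\hat\pi_i:=\pi^\beta(\xi_i-u_N)$ and $\bar\pi_i:=\pi^\beta(\xi_i-u^\beta)$. With probability tending to one, $|u_N-u^\beta|\le\beta^{5/2}$. Work on this event.

Define $\mu_N^*$ by replacing $\hat\pi_i$ with $\bar\pi_i$ whenever at least one of them lies off the skeleton. The corresponding $\xi_i$ lie within $C\beta$ of a set $u^\beta+G_F$ with $\dim F\ge2$. They form a fraction $O_P(\beta^2)$ of the sample, and each price moves by at most $|u_N-u^\beta|/\beta=O_P(\beta^2)$. The modification is therefore negligible. It changes the integral of a fixed $C^1$ function by $O_P(\beta^4)$.

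Off the skeleton, $\mu_N^*=\nu_N$. On the skeleton, $\mu_N^*$ differs from $\mu_N$ only through indices for which exactly one of the two prices lies off it. For these indices, $\xi_i$ is within $\beta^{5/2}$ of the boundary of a set $u^\beta+\beta F+G_F$ with $\dim F\ge2$. That region has probability $O(\beta^{7/2})=o(N^{-1/2})$. Hence Lemma 3.2 holds for $\mu_N^*$ as well.

The total variation distance between the binomial law with parameters $N,p$ and the Poisson law of mean $Np$ is at most $p$ [2]. Here the mass off the skeleton is $p=O(\beta^2)$. After enlarging the probability space, the points of $\nu_N$ off the skeleton thus coincide, with probability tending to one, with a Poisson process of intensity $N\mu$ on that set. We use this process below. On a cell $F$ of dimension $k\in\{3,4\}$, its intensity is $(1+O(\beta))\theta_F$, where $\theta_F:=N\beta^kw_F\to\infty$.

**Step 2: lower bound.** Fix $\eta,\Lambda>0$. In each cell $F$ of dimension 3 or 4, choose a polytope $F^-\subset\operatorname{ri}F$ with $|F^-|\ge(1-\eta)|F|$. Let $O$ be a neighborhood of the skeleton at a positive distance from all these polytopes.

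There is a linear map extending each $f\in\mathbb R^V$ to a smooth function supported in $O$, constant near each vertex, with

$$
\sum_ew_e\int_e|\nabla f|^2\le(1+\eta)\langle f,Lf\rangle .
$$

To construct it, interpolate almost linearly along each edge, extend constantly in the normal directions, and cut off. Take $f=L^+(\zeta_N-\zeta_N')$. Applying Lemma 3.2 to a basis of the extensions and to the products of their gradients, and using (2), we obtain

$$
\int f\,d(\mu_N^*-\mu_N^{*\prime})=N^{-1/2}(J_N+o_P(1)),\qquad 
\int|\nabla f|^2d\mu_N^*\le\beta\big((1+\eta)J_N+o_P(1)\big).
$$

By Theorem 3.5 and Step 1, $\mathbf B_O(\mu_N^*,\mu_N^{*\prime})=O_P(\beta^5)=o_P(N^{-1/2})$. The boundary version of (7) then gives

$$
\beta N\,\mathbf B_O(\mu_N^*,\mu_N^{*\prime})\ge\frac{J_N}{1+\eta}-o_P(1).\tag{11}
$$

Next, fill all but $o(1)$ of the volume of $F^-$ with $k$-dimensional cubes of side $r:=\Lambda\theta_F^{-1/k}$. Thicken each symmetrically in the normal directions to an open $d$-dimensional cube of side $r$. For large $N$, all these cubes are disjoint from each other and from $O$.

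The expected number of points that lie in one such cube but not in $F$ is $O(N\beta^{k+1}r^{k+1})=o(1)$. For points of $F$, thickening does not change the distance to the boundary of the cube. After rescaling, the processes in a cube are therefore close in total variation to those defining $g_k(\Lambda)$.

The rescaled boundary costs are independent across cubes and have bounded second moments. By Chebyshev's inequality, the boundary costs of the cubes in $F$ add up to

$$
(1+o_P(1))\,g_k(\Lambda)\,|F^-|\,\theta_F^{1-2/k}/N .
$$

Superadditivity and the upper bound of Theorem 3.5 show that $g_k(\Lambda)$ is bounded in $\Lambda$. Thus $\gamma_k<\infty$. Adding (11) and letting $\eta\to0$ and $\Lambda\to\infty$, we get

$$
N^{5/6}\mathbf W_2^2(\mu_N,\mu_N')\ge J_N/\lambda+A_3\lambda+A_4\lambda^2-o_P(1).\tag{12}
$$

**Step 3: building a common reservoir.** Fix $\varepsilon\in(0,1)$. On each cell $F$ of dimension 3 or 4, split the Poisson process into two independent parts. The *main* part has constant intensity $(1-\varepsilon)\theta_F$. For large $N$, the other part has intensity between $\varepsilon\theta_F/2$ and $2\varepsilon\theta_F$.

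Let $\alpha_F$ give mass $1/N$ to each main point. The deterministic measure $\bar\mu:=\mu-\sum_F\mathbb E\alpha_F$ satisfies $\bar\mu\ge c\varepsilon\omega$. Define

$$
\hat\mu_N:=\bar\mu+\sum_F\alpha_F+N^{-1/2}\sum_v\zeta_N(v)\delta_v+s_N\delta_{v_0},
$$

where $s_N=O_P(\beta^{9/2})$ makes the total mass one. With probability tending to one, $\hat\mu_N\ge c\varepsilon\omega$.

Starting from $\mu_N^*$, replace the non-main points in each cell of dimension $k\ge2$ by the same mass, spread proportionally to $\bar\mu$ on that cell. By Lemma 3.3 and (8), the expected cost is $o(\beta^5)$ for $k=2$ and for $k\ge5$. It is at most $(C\varepsilon^{1/3}+o(1))\beta^5$ for $k=3,4$, with $C$ independent of $\varepsilon$.

The resulting measure differs from $\hat\mu_N$ in two ways.

- On each cell of dimension $k\ge2$, the difference is a bounded probability density times a coefficient $O_P((\beta^k/N)^{1/2})$.
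- On the skeleton, the difference is $o_P(N^{-1/2})$ on vertices and uniformly on intervals, by Lemma 3.2.

By Lemma 3.4 and (6), removing these differences is negligible. Hence there is $Y_N\geq0$ with

$$
N^{5/12}\mathbf W_2(\mu_N,\hat\mu_N)\le Y_N+o_P(1),\qquad \limsup\|Y_N\|_{L^2}\le C\varepsilon^{1/6}.\tag{13}
$$

**Step 4: upper bound.** Let $B_F:=\mathbf B_{\operatorname{ri}F}(\alpha_F,\alpha_F')$. Lemma 4.1 gives

$$
\limsup N^{5/6}\sum_F\mathbb EB_F\le A_3\lambda+A_4\lambda^2.\tag{14}
$$

Take an optimal plan for $B_F$ with no mass on $\partial F\times\partial F$. Its marginals are $\alpha_F+\sigma_F$ and $\alpha_F'+\sigma_F'$, where $\sigma_F$ and $\sigma_F'$ are carried by $\partial F$.

A point exchanged with the boundary either lies within distance $s$ of it or travels at least $s$. The masses of $\sigma_F$ and $\sigma_F'$ are therefore $O_P(\beta^ks+\beta^5/s^2)$. With $s=\beta^{(5-k)/3}$, they are $O_P(\beta^{11/3})$ for $k=3$ and $O_P(\beta^{13/3})$ for $k=4$.

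We claim that it is negligible to add $\sigma_F$ to $\hat\mu_N$ while removing the same mass from $v_0$. Split $\sigma_F$ among the facets of $F$. On each facet, $\bar\mu$ dominates a uniform measure of mass $c\varepsilon\beta^{k-1}$.

First spread each part uniformly over its facet, using Lemma 4.2 with that uniform measure. Then return it to $v_0$, using Lemma 3.4(a) and (6). For fixed $\varepsilon$, the orders in probability are as follows.

| $k$ | relative mass $a$ | cost of spreading | cost of returning |
|---|---|---|---|
| 3 | $\beta^{5/3}$ | $\beta^{16/3}\log(1/\beta)$ | $\beta^{16/3}$ |
| 4 | $\beta^{4/3}$ | $\beta^{47/9}$ | $\beta^{17/3}$ |

All four costs are $o_P(\beta^5)$, which proves the claim.

Make this modification for both managers and all cells of dimension 3 or 4. Match $\alpha_F+\sigma_F$ with $\alpha_F'+\sigma_F'$, at cost $B_F$. The two remaining measures have equal mass, so their corrections at $v_0$ are equal. Their difference is thus exactly $N^{-1/2}\sum_v(\zeta_N-\zeta_N')(v)\delta_v$.

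With probability tending to one, both remaining measures dominate the restriction of $\mu$ to the interiors of the edges. For this restriction, the Cauchy–Schwarz inequality on each edge gives $\int|\nabla f|^2d\mu\ge(1-o(1))\beta\langle f,Lf\rangle$. By (6) with factor one, the remaining cost is at most $(1+o(1))J_N/(\beta N)$. Together with (13), this yields

$$
N^{5/12}\mathbf W_2(\mu_N,\mu_N')\le\Big(\frac{J_N}\lambda+N^{5/6}\sum_FB_F\Big)^{1/2}+Y_N+Y_N'+o_P(1).
$$

**Step 5: conclusion.** By Theorem 3.5, $N^{5/6}\mathbf W_2^2(\mu_N,\mu_N')$ is bounded in $L^2$, hence uniformly integrable. The last inequality, (13) and (14) therefore give, on letting $\varepsilon\to0$,

$$
\limsup N^{5/6}D(N,\beta)\le A_1/\lambda+A_3\lambda+A_4\lambda^2 .
$$

Consider the difference $N^{5/6}\mathbf W_2^2(\mu_N,\mu_N')-J_N/\lambda-A_3\lambda-A_4\lambda^2$. Its expectation has nonpositive upper limit. Its negative part tends to zero in $L^1$, by (12) and uniform integrability. The difference thus tends to zero in $L^1$, which proves both convergence statements.

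Finally, (8) confines $\beta_NN^{1/6}$ to a compact subset of $(0,\infty)$ for any asymptotically optimal sequence. The limiting mean is strictly convex in $\lambda$, with minimizer $\lambda_*$. Passing to convergent subsequences gives the last assertion. □

### 4.3 The example revisited

In the example of Section 3.1, $m^0=0$ is interior to $\partial\varphi(0)$. Hence (A5) holds and $\mathcal E=\{0\}$. A $k$-dimensional face has volume $2^k$ and weight $w_F=(2\pi)^{-k/2}2^{k-d}$.

The eigenvalues of $L$ are $2^{1-d}(2\pi)^{-1/2}j$, with multiplicities $\binom dj$. The variance of $Z$ along each nonconstant unit eigenvector is $2^{-d}$. Therefore

$$
A_1=\sqrt{2\pi}\sum_{j=1}^d\frac1j\binom dj,\qquad 
A_k=\gamma_k\binom dk2^d\big((2\pi)^{-k/2}2^{k-d}\big)^{1-2/k}.
$$

With three zones, $A_1=29\sqrt{2\pi}/6$ and $A_3=8\gamma_3/\sqrt{2\pi}$. The optimal parameter is then

$$
\beta_N\sim\Big(\frac{29\pi}{24\gamma_3}\Big)^{1/2}N^{-1/6}.
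$$

## Concluding Remarks

Dual regularization places some prices on the edges between the original price vectors, which makes sampling errors cheaper to correct. It also places prices on cells of higher dimension, where samples are harder to match. Under (A1)–(A4), the two effects balance at $\beta\asymp N^{-1/6}$. Only edges and cells of dimensions three and four contribute to the leading term there. The gain concerns agreement between managers: by Corollary 3.6, the order of the distance to the true price law does not improve.

The results are asymptotic, their constants depend on the problem, and we have not tested them numerically. They require a joint density for all penalized right-hand sides. They therefore do not cover the penalization of deterministic demand equations, nor the dependence between successive problems in a rolling horizon.
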